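# Where the Transposes Go: Stability Thresholds and Wrong Limits of Canonical Variate Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Several dynamical systems for canonical correlation analysis differ only in whether $x^TAy$ or its transpose is the multiplier in each of their two equations. We determine when this choice matters. We assume that the nonzero canonical correlations are distinct and that at least two, but not all, are sought. We consider the equilibria at which $x^TAy$ has positive definite symmetric part.

Within a two-parameter family of rules, those that treat the two data sets alike have only the correct solutions as stable equilibria. For every other rule, an explicit inequality in the canonical correlations separates two cases: either the correct solution is locally attracting for all covariances, or some covariances make all these equilibria unstable. For two published systems the second case always holds. For them we also show that a selection of canonical pairs is attracting for some covariances, of unrestricted dimension, exactly when its index is even. Sanger's type systems with unequal rules can also converge to wrong pairs.

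**Keywords:** canonical correlation analysis, Sanger's rule, spurious attractors, block diagonal stabilization, strong stabilization

## 1 Introduction

Canonical correlation analysis (CCA) starts from positive definite covariance matrices $B\in\mathbb R^{n\times n}$, $C\in\mathbb R^{m\times m}$ and a cross-covariance matrix $A\in\mathbb R^{n\times m}$. The canonical correlations are the singular values of $B^{-1/2}AC^{-1/2}$. The leading $p$ canonical pairs are the columns of matrices $x\in\mathbb R^{n\times p}$, $y\in\mathbb R^{m\times p}$ for which $x^TBx=y^TCy=I$ and $M=x^TAy$ is diagonal with maximal trace.

Hasan and Hasan [1] proposed systems that compute these pairs without inverting $B$ or $C$. Several of their variants move a transpose, and they report from simulations that these behave alike. We ask whether the position of the transposes can change what is computed. For $\alpha,\beta\ge0$ put

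$$K_1=(1-\alpha)M+\alpha M^T,\qquad K_2=(1-\beta)M^T+\beta M,$$

and consider

$$\dot x=Ay-BxK_1,\qquad \dot y=A^Tx-CyK_2\qquad(\alpha+\beta>0),\tag{1}$$

$$\dot x=Ay-Bx\,UT(K_1),\qquad \dot y=A^Tx-Cy\,UT(K_2),\tag{2}$$

$$\dot x=Ay\,UT(K_1)^{-1}-Bx,\qquad \dot y=A^Tx\,UT(K_2)^{-1}-Cy.\tag{3}$$

Here $UT$ keeps the upper triangle and the diagonal, as in Sanger's rule [2]. Exchanging the two data sets exchanges $\alpha$ and $\beta$, so we call a rule *balanced* if $\alpha=\beta$. Write H3 for equation (3) of [1], and so on.

| $(\alpha,\beta)$ | Form (1) | Form (2) or (3) |
|---|---|---|
| $(1,1)$ | H3 | |
| $(\frac12,\frac12)$ | H10 | H16, rescaled |
| $(0,0)$ | | H25 |
| $(0,1)$ | H4a | H21 |
| $(1,0)$ | H4b | |

The systems H20 and H24 are covered by Remark 2. Following [1], we work in the region $\Omega$ where $M+M^T$ is positive definite. The results are as follows.

1. If the rule is balanced, or if $B$ or $C$ is a multiple of $I$, the correct solution attracts and all other equilibria in $\Omega$ are unstable (Theorems 3 and 6).
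2. For each rule we find the exact condition on the canonical correlations under which the correct solution attracts for all covariances. When it fails, there are data for which almost no solution converges to a point of $\Omega$ (Theorems 4 and 7).
3. For H4a and H4b, the pairs numbered $j_1<\dots<j_p$ form an attracting set for some data if and only if $\sum_k(j_k-k)$ is even (Theorem 5). Every unbalanced Sanger's type system obeys a similar law in its last column (Theorem 8).

Earlier analyses concern cases in which these effects are absent. The cross-coupled Hebbian rule [3] has $B=C=I$. The Lyapunov computations of [1] multiply the vector field by $B^{-1}$ and $C^{-1}$, which also reduces it to that case; we study the systems as displayed. The generalized eigenvector rules of [4]–[6], applied to CCA, have $\alpha=\beta=\frac12$. Chen et al. [5] identify the stable points of the Lagrangian with the optima, and Chapman et al. [6] show that only the correct vector is stable once the preceding ones are exact. Shustin and Avron [7] prove instability of nonminimizing critical points for preconditioned descent methods. To our knowledge, neither the thresholds nor the stable wrong solutions have been found before.

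Stability under all block diagonal positive definite factors was introduced by Hershkowitz and Mashal [8]. It is surveyed in [9], and such factors have recently been studied in games [10]. Our sufficient conditions use the usual weighted Lyapunov argument of that theory. Our constructions borrow separation of scales from Fisher and Fuller [11], and stabilization by stable compensators from Youla, Bongiorno and Lu [12].

Throughout, $\sigma_1>\dots>\sigma_q>0$ are the nonzero canonical correlations and $2\le p<q$. *Data with spectrum $\sigma$* means any triple $(A,B,C)$, of any dimensions $n,m\ge q$, with these nonzero correlations. When $\sigma_1<1$, every such triple comes from a positive definite joint covariance. We write $e_l$ for coordinate vectors and $\langle U,V\rangle=tr(U^TV)$.

## 2 Preliminary Results

### 2.1 Stability of Equilibria

Call an equilibrium *unstable* if its Jacobian has an eigenvalue with positive real part. Call a $d$-dimensional manifold of equilibria *attracting* if, at each of its points, the Jacobian has $d$ zero eigenvalues and all the others have negative real part. The case $d=0$ is included.

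**Theorem 1.** *For a smooth system on an open set, every solution starting near an attracting manifold converges to one of its points. The initial points whose solutions converge to unstable equilibria form a set of measure zero.*

**Proof.** For the first statement see [13]. The second follows from the center-stable manifold theorem [14, Theorem III.7], applied to the time-one map on countably many neighborhoods covering the unstable equilibria. ∎

### 2.2 Canonical Coordinates

Factor $B=L_1L_1^T$, $C=L_2L_2^T$ and $A=L_1\Sigma L_2^T$, where $\Sigma$ is rectangular diagonal with nonzero entries $\sigma_1,\dots,\sigma_q$. Use $L_1^Tx$ and $L_2^Ty$ as variables. In (1)–(3) this replaces $(A,B,C)$ by $(\Sigma,I,I)$ and multiplies the two right-hand sides on the left by

$$P=L_1^TL_1,\qquad Q=L_2^TL_2.$$

For fixed $\sigma$, every positive definite pair $(P,Q)$ occurs. Each Jacobian therefore has the form $-\mathcal PN$, where $\mathcal P(X,Y)=(PX,QY)$ and $N$ does not depend on $P$ or $Q$.

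**Theorem 2.** *Let $N$ be real, and let $\mathcal P$ and $W$ be commuting positive definite matrices.*

*(a) If $WN$ is symmetric, then $\mathcal PN$ has real eigenvalues with the same signs as those of $WN$.*

*(b) Suppose $WN$ is a direct sum of a symmetric positive semidefinite matrix and of $2\times2$ blocks with positive diagonal and positive semidefinite symmetric part. Then the nonzero eigenvalues of $\mathcal PN$ have positive real part.*

*(c) Suppose the form $u^TNv$ has negative determinant on a subspace with orthogonal projection $\mathcal P_0$. Then $(\mathcal P_0+\epsilon I)N$ has an eigenvalue with negative real part for small $\epsilon>0$.*

**Proof.** Part (a) is Sylvester's law of inertia, since $\mathcal PN=(\mathcal PW^{-1})(WN)$.

In (b), $\mathcal PNv=zv$ gives $v^*WNv=z\,v^*W\mathcal P^{-1}v$, so $Re\,z\ge0$. If equality holds, each block component of $v$ lies in the kernel of the symmetric part of its block. For a $2\times2$ block that component is then a multiple of a real vector. Hence $v^*WNv=0$ and $z=0$.

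In (c), $\mathcal P_0N$ has a negative eigenvalue, and eigenvalues vary continuously. ∎

The following blocks act on one entry of $X$ and the same entry of $Y$:

$$T(s)=\begin{bmatrix}1&-s\\-s&1\end{bmatrix},\qquad G=\begin{bmatrix}\alpha&-\alpha\\-\beta&\beta\end{bmatrix},\qquad \Gamma(r)=I+rG.$$

To *merge* row $j$ into row $i$ with $D=diag(a,b)$ is to restrict to the subspace $X_{j\cdot}=aX_{i\cdot}$, $Y_{j\cdot}=bY_{i\cdot}$. This turns a form $H_i\oplus H_j$ into $H_i+DH_jD$. The matrix $\mathcal P_0+\epsilon I$ of a merge comes from a pair $(P,Q)$ whose only off-diagonal entries link rows $i$ and $j$.

## 3 Systems with Elliptic Constraints

For $J=\{j_1<\dots<j_p\}\subset\{1,\dots,q\}$, let $x_J$ and $y_J$ have columns $e_{j_k}$. Define

$$\mathcal O_J=\{(x_JO,y_JO):O^TO=I\},\qquad \nu(J)=\sum_k(j_k-k).$$

We call $\nu(J)$ the *index*. The *principal* set $J=\{1,\dots,p\}$ is the only one of index zero. Put $\lambda_k=\sigma_{j_k}$ and $\Lambda=diag(\lambda_k)$.

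**Theorem 3.** *The equilibria of (1) in $\Omega$ are the points of the sets $\mathcal O_J$. Their Jacobians have exactly $p(p-1)/2$ zero eigenvalues. If $\nu(J)$ is odd, $\mathcal O_J$ is unstable. If $\alpha=\beta$, or if $B$ or $C$ is a multiple of $I$, the principal set attracts and all the others are unstable.*

**Proof.** At an equilibrium, $M=x^TxK_1$ and $M^T=y^TyK_2$. Suppose $\alpha>0$; the case $\beta>0$ is symmetric. Then $K_1^TM=(1-\alpha)M^TM+\alpha M^2$ is symmetric, and so is $M^2$. Thus the skew part of $M$ anticommutes with its positive definite symmetric part, and must vanish (compare [1, Theorem 9]). Hence $x^Tx=y^Ty=I$. The system is invariant under $(x,y)\mapsto(xO,yO)$, and diagonalizing $M$ shows that the point lies in some $\mathcal O_J$.

Linearize at $(x_J,y_J)$. Let $X_h,Y_h$ be the *head* rows of a perturbation, those indexed by $J$. On them

$$N_{xh}=(X_h+X_h^T)\Lambda-\alpha Z,\qquad N_{yh}=(Y_h+Y_h^T)\Lambda+\beta Z,\tag{4}$$

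where $Z=\Lambda(Y_h-X_h)-(Y_h-X_h)^T\Lambda$. For a *tail* row $l\le q$, $l\notin J$, the operator $N$ acts on $(X_{lk},Y_{lk})$ as $\lambda_kT(\sigma_l/\lambda_k)$. These blocks are invertible, and exactly $\nu(J)$ of them are indefinite. In rows beyond $q$, $N$ multiplies column $k$ by $\lambda_k$.

If (4) vanishes, taking symmetric parts shows that $X_h$ and $Y_h$ are skew, and then $Z=0$ gives $X_h=Y_h$. So $\ker N$ is the tangent space of $\mathcal O_J$. For a second, primed, perturbation we have

$$\begin{aligned}\beta\langle X_h'\Lambda^{-1},N_{xh}\rangle+\alpha\langle Y_h'\Lambda^{-1},N_{yh}\rangle={}&\tfrac\beta2\langle X_h'+X_h'^T,X_h+X_h^T\rangle+\tfrac\alpha2\langle Y_h'+Y_h'^T,Y_h+Y_h^T\rangle\\&+\tfrac{\alpha\beta}2\langle\Lambda^{-1}Z'\Lambda^{-1},Z\rangle.\end{aligned}\tag{5}$$

If $(X',Y')=\mathcal PN(X,Y)$ lies in $\ker N$, then (5) gives

$$\beta\langle X'\Lambda^{-1},P^{-1}X'\rangle+\alpha\langle Y'\Lambda^{-1},Q^{-1}Y'\rangle=0,$$

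so $(X',Y')=0$. The zero eigenvalue therefore has algebraic multiplicity $p(p-1)/2$.

Suppose $\alpha\beta>0$. Let $W$ multiply on the right by $\Lambda^{-1}$, and then multiply $X_h$ by $\beta$ and all other entries by $\alpha$. By (5), $WN$ is symmetric with $\nu(J)$ negative eigenvalues. If $\alpha=\beta$ or $P$ is scalar, $W$ commutes with $\mathcal P$. By Theorem 2(a), $\mathcal PN$ then has real spectrum and $\nu(J)$ negative eigenvalues. For scalar $P$ this extends to $\alpha\beta=0$ by continuity, because the number of zero eigenvalues is constant. Scalar $Q$ is symmetric.

Finally, the product of the nonzero eigenvalues of $\mathcal PN$ is continuous and nonzero on the connected set of pairs $(P,Q)$. Its sign is therefore $(-1)^{\nu(J)}$, so an odd index forces instability. ∎

**Theorem 4.** *If*

$$\frac{\sigma_{p+1}}{\sigma_p}\le\frac{2\sqrt{\alpha\beta}}{\alpha+\beta},\tag{6}$$

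*then the principal set of (1) attracts for all data with spectrum $\sigma$. Otherwise, for all $n,m\ge q$, there are such data for which every equilibrium in $\Omega$ is unstable.*

**Proof.** Under (6) we have $\alpha\beta>0$. Take $W(X,Y)=(\beta X\Lambda^{-1},\alpha Y\Lambda^{-1})$, which commutes with every $\mathcal P$. By (5), the head block of $WN$ is symmetric and positive semidefinite. The tail blocks are $diag(\beta,\alpha)T(s)$ with $s\le\sigma_{p+1}/\sigma_p$, and (6) makes their symmetric parts positive semidefinite. Theorems 2(b) and 3 give attraction.

Now suppose (6) fails. Put $\lambda=\sigma_{p-1}$, $\lambda'=\sigma_p$ and $s=\sigma_{p+1}/\sigma_p$. Let $P,Q$ link only rows $p-1$ and $p+1$. At the principal equilibrium, the entries $(p-1,p)$, $(p,p-1)$ and $(p+1,p)$ of $X$ and $Y$ span a subspace invariant under $N$ and $\mathcal P$.

Call the first two pairs of entries $(\xi,\eta)$ and $(\xi',\eta')$, and put $\omega=\lambda(\eta-\xi)-\lambda'(\eta'-\xi')$. By (4), their images under $N$ are

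$$\big(\lambda'(\xi+\xi')-\alpha\omega,\ \lambda'(\eta+\eta')+\beta\omega\big),\qquad\big(\lambda(\xi+\xi')+\alpha\omega,\ \lambda(\eta+\eta')-\beta\omega\big).$$

The diagonal block of $(\xi',\eta')$ is $\lambda I+\lambda'G$, which has positive determinant. Its Schur complement is $cG$, where $c=(\lambda+\lambda')^2/(\lambda+(\alpha+\beta)\lambda')$.

After merging row $p+1$ into row $p-1$, the determinant thus has the sign of $\det(cG+\lambda'DT(s)D)$. By Theorem 9 in the Appendix, this is negative for some $D$. Theorem 2(c) then gives $P,Q$ for which the principal set is unstable.

For any other $J$, let $l\le p$ be the first missing index. If $l\ne p-1$, row $l$ is not linked, and its indefinite block in column $p$ gives instability. If $l=p-1$, take the column $k$ with $j_k=p+1$, or $k=p$ if there is none. Rows $p-1$ and $p+1$ of this column span an invariant subspace on which $N$ is symmetric and indefinite, and Theorem 2(a) applies. ∎

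In the second case, Theorem 1 shows that almost no solution converges to a point of $\Omega$. This persists under small changes of $P$ and $Q$.

**Remark 1:** For H4a and H4b the right side of (6) is zero, so no spectrum is safe. Extreme data are not required. Take

$$A=\frac1{10}\begin{bmatrix}26&0&4\\0&15&0\\14&0&4\end{bmatrix},\quad B=\begin{bmatrix}10&0&4\\0&9&0\\4&0&2\end{bmatrix},\quad C=\begin{bmatrix}5&0&2\\0&1&0\\2&0&1\end{bmatrix}.$$

The canonical correlations are $0.6,0.5,0.4$, and $B,C$ have condition number below $34$. Here $P=B$, and $Q$ is $C$ with its first and last diagonal entries exchanged. For H4a with $p=2$, ten times the Jacobian on the six entries used above has characteristic polynomial

$$z(z+11)(z^4+150z^3+4447z^2-290z+12672).$$

The negative coefficient forces a root with positive real part. The last paragraph of the proof applies unchanged, so all equilibria in $\Omega$ are unstable.

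### 3.1 Convergence to Wrong Variates

The next result shows that, for H4a and H4b, parity is the only obstruction to attraction.

**Theorem 5.** *Let $(\alpha,\beta)=(0,1)$ or $(1,0)$, and fix $\sigma$ and $J$. Then $\mathcal O_J$ is attracting for (1) for some data with spectrum $\sigma$ if and only if $\nu(J)$ is even.*

For example, when $p$ is even these systems can converge, from an open set of initial points, to the span of the $p$ weakest correlated pairs.

**Proof.** Necessity is in Theorem 3. For sufficiency take $(\alpha,\beta)=(0,1)$ and $n=q$. Split $X$ into head and tail rows $X_h,X_t$, and $Y$ into $Y_h,Y_t$ and extra rows $Y_0$ beyond $q$. Set

$$P=\begin{bmatrix}\mu P_0&\delta^{-2}F\\ \delta^{-2}F^T&D_t\end{bmatrix},\qquad Q=\begin{bmatrix}I&0&\delta F_1\\0&D_t&\delta F_2\\ \delta F_1^T&\delta F_2^T&D_0\end{bmatrix},$$

where $P_0$ is positive definite and $D_t=diag(d_l)$ and $D_0$ are positive diagonal. Both matrices are positive definite if $\delta$ is small and then $\mu$ is large.

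*Step 1: removing the fast variables.* Give the $p\times p$ matrices the inner product $\langle P_0^{-1}U\Lambda^{-1},U'\rangle$. Let $\Pi$ be the orthogonal projection onto the skew matrices. Its kernel is $\{P_0S\Lambda:S=S^T\}$. Put

$$\Theta=\Pi X_h,\qquad U=X_h-\Theta,\qquad V=Y_h-\Theta.$$

Since $(\Theta,\Theta)\in\ker N$, the variables $U,V,X_t,Y_t,Y_0$ satisfy a closed linear system. We must make it asymptotically stable.

The parameter $\mu$ occurs only in the term $-\mu P_0(U+U^T)\Lambda$ of $\dot U$. The inner product of this term with $U$ is $-\frac\mu2\|U+U^T\|^2$, which is negative definite on $\ker\Pi$. It therefore suffices to stabilize the system obtained by deleting $U$. Indeed, adding the squared norm of $U$ to a quadratic Lyapunov function of that system gives one for the whole system when $\mu$ is large.

With $U=0$, (4) gives $N_{xh}=0$ and $N_{yh}=\mathcal LV$, where $\mathcal LV=\Lambda V+V\Lambda$. Rename $\delta^2V$ and $\delta Y_0$ as $V$ and $Y_0$. Up to terms of order $\delta^2$, the system is

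$$\begin{aligned}\dot X_t&=-D_tN_{xt},&\dot V&=-\mathcal LV+\Pi(FN_{xt}),\\ \dot Y_t&=-D_tN_{yt}-F_2Y_0\Lambda,&\dot Y_0&=-D_0Y_0\Lambda-F_1^T\mathcal LV.\end{aligned}\tag{7}$$

*Step 2: reduction to one feedback loop.* In $\mathbb R^p$ let $u=e_1$, $w=e_2+\dots+e_p$ and $R=uw^T-wu^T$. Let $E$ be the Euclidean projection onto $\{u,w\}^\perp$. Take $P_0^{-1}=I+\kappa E$, and let every column of $F$ be $f=u-w/(p-1)$. Then $f^TR=(1,\dots,1)$.

The matrix $\Pi(FN_{xt})$ minimizes

$$\|(FN_{xt}-\Theta)\Lambda^{-1/2}\|^2+\kappa\|E\Theta\Lambda^{-1/2}\|^2$$

over skew $\Theta$. The skew matrices with $E\Theta=0$ are the multiples of $R$. Hence, as $\kappa\to\infty$,

$$\Pi(FN_{xt})\to\zeta R,\qquad\zeta=\langle R\Lambda^{-1},R\rangle^{-1}\sum_{l,k}(N_{xt})_{lk}/\lambda_k.$$

Stability is an open condition, so it suffices to stabilize (7) with this replacement.

*Step 3: the loop gain.* Open the loop at $\zeta$. The resulting system is block triangular. Its eigenvalues are negative, except for the $\nu(J)$ numbers

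$$\rho_{lk}=d_l(\sigma_l-\lambda_k)\quad\text{with }\sigma_l>\lambda_k.$$

Choose the $d_l$ so that these are distinct.

Attach each extra row to one head row $i\in\{1,2\}$ and one tail row $l$. That is, give it the column $e_i$ in $F_1$, a column $he_l$ in $F_2$, and an entry $\tau>0$ in $D_0$. Let

$$\gamma_{li}(z)=\sum\frac h{z+\tau},\tag{8}$$

summed over the extra rows attached to $l$ and $i$. These functions can be chosen independently among all finite sums (8) with real $h$ and positive $\tau$.

In its first two rows, column $k$ of $R$ has exactly one nonzero entry. It lies in row $i(k)$, where $i(1)=2$ and $i(k)=1$ for $k\ge2$. Follow (7) from $\zeta$ through $V,Y_0,Y_t,X_t$, and use $(N_{xt})_{lk}=-\dot X_{lk}/d_l$. The loop gain is

$$g(z)=\sum_{l,k}\frac{c_{lk}\,z\,\gamma_{l,i(k)}(z/\lambda_k)}{\chi_{lk}(z)},$$

$$\chi_{lk}(z)=(z+\lambda_{i(k)}+\lambda_k)\big((z+d_l\lambda_k)^2-d_l^2\sigma_l^2\big),$$

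with fixed nonzero real constants $c_{lk}$. If $\Delta$ is the open-loop characteristic polynomial, the closed-loop one is $\Delta(1-g)$.

*Step 4: choosing the gain.* Let $\mathcal A$ be the space, with the supremum norm, of functions that are analytic in $Re\,z>0$, continuous on its closure including $\infty$, real on the positive axis, and zero at $0$ and $\infty$. Put

$$\theta(z)=\prod\frac{z-\rho_{lk}}{z+\rho_{lk}}.$$

Because $\nu(J)$ is even, $\theta-1\in\mathcal A$. The functions $\theta g$ form a linear subspace of $\mathcal A$. We claim that it is dense.

First, the uniform closure of the sums (8) contains every $(z+1)^{-j}$, $j\ge1$, by differentiation in $\tau$. Polynomials are dense in the disc algebra, so this closure contains every function with the properties defining $\mathcal A$, even without the condition at $0$.

Given $\psi\in\mathcal A$, use a single nonzero function $\gamma_{l2}$, which occurs only in the term $(l,1)$ of $g$. Let $\gamma_{l2}(z/\lambda_1)$ approximate

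$$\frac{\psi(z)\chi_{l1}(z)}{c_{l1}(z+\epsilon)(1+\epsilon z)^2}.$$

Since $z\theta/\chi_{l1}$ is bounded on the half-plane, $\theta g$ approximates $\theta\psi z/((z+\epsilon)(1+\epsilon z)^2)$. This tends uniformly to $\theta\psi$ as $\epsilon\to0$. So the closure contains $\theta\mathcal A$, which is the set of members of $\mathcal A$ vanishing at all the $\rho_{lk}$.

Second, $(\theta g)(\rho_{lk})$ is a fixed nonzero multiple of $\gamma_{l,i(k)}(\rho_{lk}/\lambda_k)$. For fixed $l$ the points $\rho_{lk}/\lambda_k$ are distinct. Cauchy matrices are invertible, so all these values can be prescribed. This proves the claim.

Choose $g$ with $\|\theta g-(\theta-1)\|<1$. Then $\theta(1-g)$ has no zero in $Re\,z\ge0$, and neither does $\Delta/\theta$. Their product is the closed-loop characteristic polynomial, so the limiting system is stable. Taking $\kappa$ large, $\delta$ small and $\mu$ large, in this order, completes the proof. ∎

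## 4 Sanger's Type Systems

For distinct $j_1,\dots,j_p\le q$, in any order, the *equilibria $(j_1,\dots,j_p)$* are the points with columns $(x_k,y_k)=\pm(e_{j_k},e_{j_k})$. The principal ones are $(1,\dots,p)$. Let $\nu_k$ count the indices $l<j_k$ that are not among $j_1,\dots,j_{k-1}$.

**Theorem 6.** *These points are all the equilibria of (2) and (3) in $\Omega$. They are unstable unless $j_1=1$ and every $\nu_k$ is even. If $\alpha=\beta$, or if $B$ or $C$ is a multiple of $I$, the principal equilibria attract and all the others are unstable.*

**Proof.** In $\Omega$ we have $M_{kk}>0$, so (2) and (3) have the same equilibria there. Suppose the first $k-1$ columns have the stated form. For $l=j_i$ with $i<k$, row $l$ of the equations for column $k$ reads

$$(M_{kk}I+\sigma_lG)(x_{lk},y_{lk})^T=0.$$

These entries therefore vanish. What remains is $\Sigma y_k=M_{kk}x_k$ and $\Sigma^Tx_k=M_{kk}y_k$, with $M_{kk}=x_k^T\Sigma y_k$. So column $k$ also has the stated form.

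Column $k$ of the vector field depends only on the first $k$ columns. The Jacobian is thus block triangular. Differentiation shows that its $k$th diagonal block is $-\sigma_{j_k}\mathcal PN_k$ for (2) and $-\mathcal PN_k$ for (3), where $N_k$ is the direct sum over rows $l$ of

$$\begin{cases}\Gamma(\sigma_l/\sigma_{j_k}),&l\in\{j_1,\dots,j_{k-1}\},\\2I,&l=j_k,\\T(\sigma_l/\sigma_{j_k}),&\text{other }l\le q,\end{cases}\tag{9}$$

and is the identity beyond row $q$.

The matrix $N_1$ is symmetric, and it is indefinite if $j_1\ne1$. Also $\det N_k$ has sign $(-1)^{\nu_k}$. This proves the second assertion.

If $\alpha=\beta$, then $N_k$ is symmetric with $\nu_k$ negative eigenvalues, and Theorem 2(a) applies. If $P$ is scalar and $\alpha\beta>0$, apply it with weight $\beta$ on the $x$-entries in rows $j_1,\dots,j_{k-1}$ and weight $\alpha$ elsewhere. The case $\alpha\beta=0$ follows by continuity, since $N_k$ stays invertible. Scalar $Q$ is symmetric. Only the principal equilibria have all $\nu_k=0$. ∎

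**Remark 2:** H20 and H24 are obtained from H21 and H25 by using $UT(K_i^{-1})$ in place of $UT(K_i)^{-1}$. The results of this section apply to them too.

To see this, argue as in [1, Section 4.1]. At an equilibrium in $\Omega$ write $M^{-1}=U+L$, where $U=UT(M^{-1})$ is invertible. The first equation makes $MU$ symmetric, which gives $LU^T=UL^T$. One side is strictly lower triangular and the other strictly upper, so $L=0$. For H24 the same argument also applies to $M^T$. Thus the $K_i$ are upper triangular, and the equilibria are those of Theorem 6. There $M$ is diagonal, and the two expressions agree to first order.

**Theorem 7.** *Consider the inequality*

$$(\alpha+\beta)rs\le2\sqrt{(1+\alpha r)(1+\beta r)}+2\sqrt{(1+(\alpha+\beta)r)(1-s^2)}.\tag{10}$$

*If it holds with $r=\sigma_1/\sigma_k$ and $s=\sigma_{k+1}/\sigma_k$ for $k=2,\dots,p$, then the principal equilibria of (2) and (3) attract for all data with spectrum $\sigma$. Otherwise, for all $n,m\ge q$, there are such data for which every equilibrium in $\Omega$ is unstable.*

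**Proof.** For $\alpha=\beta=0$, (10) holds and Theorem 6 applies. By symmetry we may therefore assume $\beta>0$. Fix $k\ge2$ and put

$$c_1=\sqrt{(1+\alpha r)(1+\beta r)},\qquad c_2=\sqrt{1+(\alpha+\beta)r}.$$

For $\tau\ge0$, the symmetric part of $diag(1,\tau^2)\Gamma(r)$ is positive semidefinite exactly when $\alpha r+\beta r\tau^2\le2c_1\tau$. For $T(s)$ the condition is $s(1+\tau^2)\le2\tau$. These conditions define the intervals

$$\Big|\tau-\frac{c_1}{\beta r}\Big|\le\frac{c_2}{\beta r},\qquad\Big|\tau-\frac1s\Big|\le\frac{\sqrt{1-s^2}}s.$$

They meet when the distance between their centers is at most the sum of their radii. Squaring, and using $c_1^2-c_2^2=\alpha\beta r^2$, turns this condition into (10).

Take a common point $\tau$, which is positive, and put $W=I\oplus\tau^2I$. Every other block $\Gamma$ or $T$ in (9) is a convex combination of $I$ with $\Gamma(r)$ or $T(s)$. So Theorem 2(b) applies to the invertible matrix $N_k$. The matrix $N_1$ is positive definite, and attraction follows.

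If (10) fails for some $k$, merge row $k+1$ into row $1$. By Theorem 9, $\det(\Gamma(r)+DT(s)D)<0$ for some $D$. Theorem 2(c), applied to these two rows, gives $P,Q$ for which every equilibrium beginning $(1,\dots,k)$ is unstable.

For any other equilibrium let $i\le k$ be the first index with $j_i\ne i$. If $i=1$, use Theorem 6. If $i\ge2$, row $i$ is not linked and carries an indefinite block of $N_i$. ∎

**Remark 3:** If $\alpha\ne\beta$, then (10) fails for large $r$ and $s$ near $1$. Hence, in all three forms, the correct solution attracts for all data and all spectra exactly when the rule is balanced. For H20 and H21, (10) becomes

$$\frac s{1+\sqrt{1-s^2}}\le\frac{2\sqrt{1+r}}r.$$

This holds for every $s<1$ exactly when $r\le2+2\sqrt2$.

### 4.1 Convergence to Wrong Variates

**Theorem 8.** *Let $\alpha\ne\beta$, and fix $\sigma$ and $n,m\ge q$. The following hold for (2) and (3).*

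*(a) For $p\le j\le q$, the equilibria $(1,\dots,p-1,j)$ attract for some data with spectrum $\sigma$ if and only if $j-p$ is even.*

*(b) Let $p=2$ and $q\ge4$, and suppose (10) fails with $r=\sigma_1/\sigma_2$ and $s=\sigma_4/\sigma_2$. Then for some such data the equilibria $(1,4)$ attract and all others in $\Omega$ are unstable.*

**Proof.** (a) Necessity is in Theorem 6. For sufficiency, let $P,Q$ agree with $I$ outside the block of rows $p-1,\dots,j-1$. Outside that block, every summand in (9) has positive eigenvalues. On the block, $N_k$ is symmetric and positive definite for $k<p$.

On the same block, $N_p$ is the direct sum of $\Gamma(\sigma_{p-1}/\sigma_j)$ and $j-p$ matrices $T(s_i)$ with $s_i>1$. The inverse of the first summand is nonsymmetric, with positive diagonal and positive determinant. Theorems 11 and 10 in the Appendix now provide $P$ and $Q$.

(b) Let $P,Q$ agree with $I$ outside the first four rows. On these rows let $N$ and $N'$ denote $N_2$ at $(1,4)$ and at $(1,2)$. Start a split flag, as defined in the Appendix, by merging row $4$ into row $1$, one relation at a time.

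The hypothesis of Theorem 9 is unchanged when $H$ is inverted, and $T(s)^{-1}=T(-s)/(1-s^2)$. So we can choose the merge with

$$\det\big(\Gamma(r)^{-1}+DT(s)^{-1}D\big)<0.$$

Rows $2$ and $3$ of $N'$ are positive definite, so $N'^{-1}$ has a negative minor on the flag.

In $N^{-1}$, row $4$ carries $\frac12I$. The two relations only add nonnegative numbers to the diagonal of the block in row $1$, so the minors stay positive. Complete the flag by Theorem 11. By Theorem 10, we obtain $P,Q$ for which $(1,4)$ attracts and $(1,2)$ is unstable.

Theorem 6 excludes $j_1\ne1$ and odd $j_2$. If $j_2\ge6$, row $5$ is not linked and carries an indefinite block. ∎

In case (b), almost every solution that converges to a point of $\Omega$ returns the fourth canonical pair in place of the second. For H20 and H21 the hypothesis holds, for example, when $\sigma=(0.9,\,0.06,\,0.057,\,0.054)$.

## 5 Conclusion

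The position of a transpose does not affect which equilibria in $\Omega$ are stable when one data set is white, but it can decide them otherwise. Among the systems of [1], H3, H10, H16, H24 and H25 select the correct equilibria for all covariances. The systems H4a, H4b, H20 and H21 can lose every stable equilibrium in $\Omega$, or converge to wrong pairs that satisfy all the normalization constraints. Balancing the rule, or whitening either data set, removes both defects.

Our positive results concern stability of equilibria and do not assert global convergence. We have not bounded the condition numbers needed in Theorems 5 and 8, or the number of extra rows in Theorem 5. For Sanger's type systems, the list of equilibria that can attract is complete for $p=2$ and remains open for larger $p$.

## 6 Appendix

This section proves the matrix results used above.

**Theorem 9.** *Let $H=[h_{ij}]$ be a real $2\times2$ matrix with $h_{11},h_{22},\det H\ge0$, and let $0<s<1$. If*

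$$s|h_{12}+h_{21}|>2\sqrt{h_{11}h_{22}}+2\sqrt{(1-s^2)\det H},$$

*then $\det(H+DT(s)D)<0$ for some $D=diag(a,b)$.*

**Proof.** The determinant equals

$$\det H+h_{22}a^2+h_{11}b^2+s(h_{12}+h_{21})ab+(1-s^2)a^2b^2.$$

Its infimum subject to $|ab|=t>0$ is

$$\det H-\big(s|h_{12}+h_{21}|-2\sqrt{h_{11}h_{22}}\big)t+(1-s^2)t^2.$$

By hypothesis this is negative for some $t>0$. ∎

A *split flag* in $\mathbb R^n\oplus\mathbb R^m$ is a chain $V_i=span(v_1,\dots,v_i)$, where the $v_i$ form a basis and each lies in one of the two summands. The *minors* of $H$ on the flag are the determinants $\Delta_i=\det[v_k^THv_l]_{k,l\le i}$. Their signs depend only on the flag. The next result is the argument of [11] in this setting.

**Theorem 10.** *Each split flag admits positive definite matrices $\mathcal P_\epsilon=P_\epsilon\oplus Q_\epsilon$ such that, for every invertible $N$ and all sufficiently small $\epsilon>0$, the following hold. If all minors of $N^{-1}$ are positive, all eigenvalues of $\mathcal P_\epsilon N$ have positive real part. If one minor is negative, some eigenvalue has negative real part.*

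**Proof.** Take $\mathcal P_\epsilon^{-1}=\sum_i\epsilon^iv_iv_i^T$. Then $(\mathcal P_\epsilon N)^{-1}$ is similar to $[v_k^TN^{-1}v_l]\,diag(\epsilon^l)$. The $i$th elementary symmetric function of its eigenvalues is

$$\epsilon^{i(i+1)/2}(\Delta_i+O(\epsilon)).$$

If all $\Delta_i>0$, the Newton polygon gives the eigenvalues $\epsilon^i(\Delta_i/\Delta_{i-1}+o(1))$, with $\Delta_0=1$. For the second assertion, these symmetric functions are nonnegative for any real matrix whose eigenvalues all have nonnegative real part. ∎

**Theorem 11.** *Let $H=H_0\oplus T(s_1)^{-1}\oplus\dots\oplus T(s_{2t})^{-1}$ with all $s_i>1$. Here block $i$ acts on one coordinate $\xi_i$ of the first summand and one coordinate $\eta_i$ of the second. Suppose $H_0=[h_{ij}]$ satisfies*

$$\det H_0>0,\qquad h_{22}>0,\qquad h_{12}\ne h_{21}.\tag{11}$$

*Then all minors of $H$ are positive on some split flag.*

**Proof.** We have $\det H>0$. We impose one linear relation at a time without changing the sign of the determinant. If $t=0$, impose $\xi_0=0$.

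Otherwise rescale the coordinates so that block $i\ge1$ is $-T(-s_i)$. Choose $a$ large, and $b$ with $s_1ab=(h_{12}+h_{21})/2$, so that $b$ is small. Blocks $0$ and $1$ together have negative determinant. Imposing $\eta_1=b\eta_0$ leaves a form close to $H_0\oplus(-1)$, whose determinant is negative. Imposing $\xi_1=a\xi_0$ then leaves

$$H_1=\begin{bmatrix}h_{11}-a^2&c\\-c&h_{22}-b^2\end{bmatrix},\qquad c=\frac{h_{12}-h_{21}}2\ne0.$$

For large $a$, $H_1$ has negative determinant and a positive lower right entry.

Now $H_1$ and block $2$ together have positive determinant. Imposing $\xi_2=0$ leaves $H_1\oplus(-1)$, whose determinant is positive. Imposing $\eta_2=b'\eta_0$ subtracts $b'^2$ from the lower right entry of $H_1$. Choose $b'$ so that this entry becomes small and positive. The determinant is then close to $c^2>0$.

The resulting block again satisfies (11), and two indefinite blocks have been removed. Induction on $t$ completes the proof. ∎

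## References

[1] M. A. Hasan and J. A. K. Hasan, "Sanger's type dynamical systems for canonical variate analysis," Proc. American Control Conference, Seattle, 2008.

[2] T. D. Sanger, "Optimal unsupervised learning in a single-layer linear feedforward neural network," Neural Networks, 2 (1989), 459–473.

[3] K. I. Diamantaras and S. Y. Kung, "Cross-correlation neural network models," IEEE Trans. Signal Processing, 42 (1994), 3218–3223.

[4] C. Chatterjee and V. P. Roychowdhury, "Self-organizing and adaptive algorithms for generalized eigen-decomposition," Advances in Neural Information Processing Systems 9 (1996), 396–402.

[5] Z. Chen, X. Li, L. F. Yang, J. Haupt and T. Zhao, "On landscape of Lagrangian functions and stochastic search for constrained nonconvex optimization," arXiv:1806.05151.

[6] J. Chapman, A. Lawry Aguila and L. Wells, "A generalized EigenGame with extensions to multiview representation learning," arXiv:2211.11323.

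[7] B. Shustin and H. Avron, "Faster randomized methods for orthogonality constrained problems," arXiv:2106.12060.

[8] D. Hershkowitz and N. Mashal, "$P^\alpha$-matrices and Lyapunov scalar stability," Electron. J. Linear Algebra, 4 (1998), 39–47.

[9] O. Y. Kushel, "Unifying matrix stability concepts with a view to applications," arXiv:1907.07089.

[10] K. Mahesh, R. Zhang, M. R. Benjamin and G. Zardini, "Metric-based equilibrium selection in noncooperative differentiable games," arXiv:2610.07307.

[11] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," Proc. Cambridge Philos. Soc., 54 (1958), 417–425.

[12] D. C. Youla, J. J. Bongiorno and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," Automatica, 10 (1974), 159–173.

[13] B. Aulbach, Continuous and Discrete Dynamics near Manifolds of Equilibria, Lecture Notes in Mathematics 1058, Springer, 1984.

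[14] M. Shub, Global Stability of Dynamical Systems, Springer, 1987.
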